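# A Short Convergence Proof for the Primal-Dual Solver of Consistent Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Elia (2014) showed that a primal-dual dynamical system converges exponentially to the least norm solution of any consistent system of linear equations, and they identified the limit of its dual state. In this paper, we prove their theorem in full from one energy identity, applied to the velocity of the trajectory. The proof uses no eigenvalues, invariance principle or duality theorem, and it treats matrices of every rank at once. We then derive the companion results for the discrete algorithm, under the original step size bound and with i.i.d. zero mean noise of finite variance. Two of those statements need a correction when the matrix is singular.

**Keywords:** Linear equations, primal-dual dynamics, exponential convergence, singular matrices, additive noise.

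## 1. INTRODUCTION

A solver that runs over a network can seldom check the rank of its data, so it is useful to have a convergence analysis in which the rank plays no role. In this paper, we give such an analysis for a solver of

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We write $A'$, $\mathcal R(A)$ and $\mathcal N(A)$ for the transpose, range and null space, and $\|\cdot\|$ for the Euclidean norm and its induced norm. Throughout, (1) is consistent, that is, $b\in\mathcal R(A)$.

Wang and Elia (2014) solve (1) with the saddle point dynamics of Arrow et al. (1958). Their main result, Theorem 1 of that paper, underlies their discrete time and stochastic results. Its proof factors a characteristic polynomial and then separates the singular case. There it describes the left and right null vectors, compares algebraic and geometric multiplicities, and applies a modal decomposition.

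Other arguments are available, and they allow more general costs than ours. The shortest we know are the eigenvector test, see, e.g., Lemma 1 of Li and Nagahara (2024), and the LaSalle argument, see, e.g., Proposition 2.1 of van der Schaft (2026). Both are stated there for full row rank. To obtain the whole theorem from them, one shows that a multiplier exists, selects the one that matches the initial state, and restricts the error to an invariant subspace. One then invokes a general stability theorem. Cherukuri et al. (2018) prove convergence without a rank condition through an invariance principle. Qu and Li (2019) and, for redundant constraints, Gokhale et al. (2023) obtain explicit rates with specially weighted norms, which require matrix inequalities to be verified.

Our proof follows the velocity of the trajectory rather than its distance from an equilibrium. This has three benefits. First, no equilibrium has to be known or selected, since the limit is obtained by integration. Second, consistency places the dual velocity in $\mathcal R(A)$, where $A'$ is injective, so the singular case takes no additional work. Third, one step gives both convergence and the exponential rate, and it needs only that a continuous function attains its maximum on a sphere.

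The ingredients are classical, and our contribution is their combination into a short proof of the whole theorem. The energy identity goes back to Arrow et al. (1958), and Wang and Elia use it for their lower bound. Measuring the velocity is Krasovskii's method, used for primal-dual dynamics by Feijer and Paganini (2010). Deducing exponential decay from a loss of energy over a time window is familiar from Anderson (1977), and Achleitner et al. (2021) quantify this loss for time-invariant systems. The check that the loss is strict is the same one that occurs in the LaSalle argument. The restriction of the dual error to $\mathcal R(A)$ appears in Alghunaim and Sayed (2020).

Section 2 contains the complete proof of the main theorem. Section 3 treats the discrete algorithm, first without noise and then with it. Section 4 gives examples that explain our corrections to the discrete time statements, and Section 5 concludes.

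## 2. THE CONTINUOUS-TIME SYSTEM

The least norm problem for (1) is

$$\min_{x\in\mathbb R^n}\|x\|^2\quad\text{s.t.}\quad Ax=b. \tag{2}$$

With $L(x,\nu)=x'x+\nu'(Ax-b)$, its dual is

$$\max_{\nu\in\mathbb R^m}\ \min_{x\in\mathbb R^n}L(x,\nu), \tag{3}$$

and the solver is

$$\dot x=-2x-A'\nu,\qquad \dot\nu=Ax-b. \tag{4}$$

We write the homogeneous part of (4) as $\dot y=\mathcal Ay$ with $y=(\xi,\eta)$, that is,

$$\dot\xi=-2\xi-A'\eta,\qquad \dot\eta=A\xi. \tag{5}$$

The cross terms cancel in $\xi'\dot\xi+\eta'\dot\eta$, so every solution of (5) obeys the energy identity

$$\frac{d}{dt}\|y\|^2=-4\|\xi\|^2. \tag{6}$$

Since $\dot\eta\in\mathcal R(A)$, a solution of (5) that starts in the subspace

$$S=\mathbb R^n\times\mathcal R(A)$$

remains there.

**Theorem 1** (Wang and Elia, 2014). *Let $b\in\mathcal R(A)$. From any initial state, the solution of (4) converges to a point $(x^*,\nu^*)$, where $x^*$ is the unique solution of (2) and $\nu^*$ solves (3). Moreover, $\nu^*=\nu_1+\nu_2$, where $\nu_1\in\mathcal R(A)$ and $\nu_2$ is the orthogonal projection of $\nu(0)$ onto $\mathcal N(A')$. There are constants $C,c>0$, depending only on $A$, such that the error $\mathbf z=(x-x^*,\nu-\nu^*)$ satisfies*

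$$e^{-2t}\|\mathbf z(0)\|\le\|\mathbf z(t)\|\le Ce^{-ct}\|\mathbf z(0)\|,\qquad t\ge0.$$

**Proof.** Let $y$ solve (5), starting from a unit vector of $S$. Then $\|y(1)\|<1$. Otherwise, (6) would give $\xi=0$ on $[0,1]$, and (5) would give $A'\eta(0)=0$. Since $\mathcal R(A)\cap\mathcal N(A')=\{0\}$, this would mean $y(0)=0$.

The unit sphere of $S$ is compact, so $\|y(1)\|=\|e^{\mathcal A}y(0)\|\le e^{-c}$ on it for some $c>0$. We iterate this bound and use (6) between integer times to get

$$\|y(t)\|\le e^{-c(t-1)}\|y(0)\|\qquad\text{whenever } y(0)\in S. \tag{7}$$

Now take $y=(\dot x,\dot\nu)$, the velocity of (4). It solves (5), and it lies in $S$ because $\dot\nu=Ax-b\in\mathcal R(A)$. By (7) it is integrable. Hence $(x,\nu)$ has a limit $(x^*,\nu^*)$, with

$$\|\mathbf z(t)\|\le\int_t^\infty\|y(\tau)\|\,d\tau\le\frac{e^{c}}{c}\,e^{-ct}\|y(0)\|.$$

Also, $\nu^*-\nu(0)=\int_0^\infty\dot\nu\,dt\in\mathcal R(A)$, which is the stated decomposition of $\nu^*$.

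Since $y(t)\to0$, passing to the limit in (4) gives

$$A'\nu^*=-2x^*,\qquad Ax^*=b. \tag{8}$$

Thus $\mathbf z$ also solves (5). In particular $y(0)=\mathcal A\mathbf z(0)$, so the upper bound holds with $C=e^c\|\mathcal A\|/c$. By (6), $e^{4t}\|\mathbf z(t)\|^2$ is nondecreasing, which is the lower bound.

Finally, (8) gives $L(x,\nu^*)=\|x-x^*\|^2+\|x^*\|^2$ for every $x$. For feasible $x$ the left side equals $\|x\|^2$, so $x^*$ is the unique solution of (2). For every $\nu$ we have

$$\min_xL(x,\nu)\le L(x^*,\nu)=\|x^*\|^2=\min_xL(x,\nu^*),$$

so $\nu^*$ solves (3). □

Most of the original proof is spent on the zero modes $\{0\}\times\mathcal N(A')$ of $\mathcal A$. These are orthogonal to $S$, so the velocity has no component along them and they need no analysis. The existence of primal and dual solutions, an input to the original proof, is here a consequence.

*Remark 2.* Compactness gives no numerical value for $c$, and the original theorem states none. The exact asymptotic exponent can be read from the eigenvalues found in the next section.

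## 3. THE DISCRETE ALGORITHM AND ITS RESPONSE TO NOISE

In this section, we show that the remaining results of Wang and Elia (2014) also have short proofs on $S$. Nothing here is needed for Theorem 1.

Euler's method with step size $\gamma$ turns (4) into

$$\begin{aligned}x(k+1)&=(1-2\gamma)x(k)-\gamma A'\nu(k),\\ \nu(k+1)&=\nu(k)+\gamma(Ax(k)-b).\end{aligned} \tag{9}$$

The original paper prints a minus sign in the dual update, but the matrix it analyzes is that of (9).

Let $(x^*,\nu^*)$ be the limit in Theorem 1 for the same initial state, and put $\mathbf z=(\tilde x,\tilde\nu)=(x-x^*,\nu-\nu^*)$. Then

$$\mathbf z(k+1)=W\mathbf z(k),\qquad W=I+\gamma\mathcal A.$$

We have $\mathbf z(0)\in S$, and $W$ maps $S$ into itself. Every vector of $S$ occurs as an initial error, because by (7) system (4) returns to an equilibrium after any displacement in $S$.

For $A\ne0$, let $\sigma_{\min}^2$ and $\sigma_{\max}^2$ be the smallest and largest nonzero eigenvalues of $A'A$, or equivalently of $AA'$. Define

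$$\rho_0=\max\Big\{\sqrt{1-2\gamma+\gamma^2\max\{1,\sigma_{\max}^2\}},\ \ 1-\gamma+\gamma\sqrt{1-\min\{1,\sigma_{\min}^2\}}\Big\}.$$

Set $\rho=\rho_0$ if $\mathcal N(A)=\{0\}$, and $\rho=\max\{\rho_0,|1-2\gamma|\}$ otherwise.

An exact rate is a statement about eigenvalues. We find them from their known quadratic relation to the singular values, see Fischer et al. (1998) and Wang and Elia (2014). We also use Gelfand's formula: for any square matrix $T$, $\|T^k\|^{1/k}$ tends to the spectral radius of $T$ (Horn and Johnson, 1985, Corollary 5.6.14).

**Theorem 3.** *Let $A\neq0$, $b\in\mathcal R(A)$ and $0<\gamma<\min\{1,2/\sigma_{\max}^2\}$. From any initial state, (9) converges to $(x^*,\nu^*)$, and*

$$\sup_{\mathbf z(0)\ne0}\ \lim_{k\to\infty}\left(\frac{\|\mathbf z(k)\|}{\|\mathbf z(0)\|}\right)^{1/k}=\rho<1. \tag{10}$$

**Proof.** Let $(\xi,\eta)$ be an eigenvector of $\mathcal A$ in the complexification of $S$, with eigenvalue $\lambda$. Then

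$$(\lambda+2)\xi=-A'\eta,\qquad A\xi=\lambda\eta,$$

and so $A'A\xi=-\lambda(\lambda+2)\xi$. Here $\lambda\ne0$ by (7), and $\xi\ne0$ because $A'$ is injective on $\mathcal R(A)$. Conversely, any nonzero $\lambda$ and $\xi$ with $A'A\xi=-\lambda(\lambda+2)\xi$ give the eigenvector $(\lambda\xi,A\xi)$.

The eigenvalues of $W$ on $S$ are therefore

$$1-\gamma\pm\gamma\sqrt{1-\sigma^2}$$

for the nonzero eigenvalues $\sigma^2$ of $A'A$, together with $1-2\gamma$ if $\mathcal N(A)\ne\{0\}$.

For $\sigma^2\le1$, the larger modulus in a pair is $1-\gamma+\gamma\sqrt{1-\sigma^2}<1$, which decreases with $\sigma^2$. For $\sigma^2\ge1$ it is $\sqrt{1-2\gamma+\gamma^2\sigma^2}$, which increases with $\sigma^2$ and is below one because $\gamma\sigma^2<2$. The two expressions agree at $\sigma^2=1$, so the largest modulus over all pairs is $\rho_0$. Since also $|1-2\gamma|<1$, the spectral radius of $W$ on $S$ is $\rho<1$. Gelfand's formula gives convergence.

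To obtain (10), fix a nonzero $s\in S$ and let $T$ be the restriction of $W$ to the span of $s,Ws,W^2s,\dots$. This span has a finite basis of vectors $W^js$, and $\|W^kW^js\|\le\|W\|^j\|W^ks\|$. Hence $\|W^ks\|$ and $\|T^k\|$ bound each other up to factors independent of $k$. The limit in (10) therefore exists and equals the spectral radius of $T$. This is at most $\rho$, with equality when $s$ is a nonzero real or imaginary part of an eigenvector whose eigenvalue has modulus $\rho$. □

*Remark 4.* The rate printed by Wang and Elia equals $\rho_0$ whenever its first square root is real. Writing $\max\{1,\sigma_{\max}^2\}$ only prevents a negative radicand. The term $|1-2\gamma|$ is absent from their formula. It has no effect for $\gamma\le2/3$, since then $|1-2\gamma|\le1-\gamma\le\rho_0$, but Section 4 shows that it is needed in general.

### 3.1 The Algorithm with Additive Noise

We now consider

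$$\begin{aligned}x(k+1)&=(1-2\gamma)x(k)-\gamma A'\nu(k)+w(k),\\ \nu(k+1)&=\nu(k)+\gamma(Ax(k)-b)+v(k),\end{aligned} \tag{11}$$

from any fixed initial state. The vectors $(w(k),v(k))$ are i.i.d., with zero mean and finite covariance. Their components may be correlated. We split $v=v_1+v_2$, with $v_1\in\mathcal R(A)$ and $v_2\in\mathcal N(A')$. The next result covers Theorem 3 and Lemma 5 of Wang and Elia (2014), which are stated there without proof.

**Theorem 5.** *Under the hypotheses of Theorem 3 and the above noise assumptions, algorithm (11) has the following properties.*

*(a) $\mathbf Ex(k)\to x^*$ and $\mathbf E\nu(k)\to\nu^*$, and $\mathbf E[\tilde x(k)\tilde x(k)']$ has a finite limit.*

*(b) If $v_2(0)=0$ almost surely, as is the case for nonsingular $A$, then $\mathbf E[\tilde\nu(k)\tilde\nu(k)']$ has a finite limit. Otherwise its trace tends to infinity.*

*(c) The averages $X_N=\frac1N\sum_{k<N}x(k)$ satisfy $\mathbf E\|X_N-x^*\|^2=O(1/N)$.*

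**Proof.** Put $e(j)=(w(j),v_1(j))\in S$ and $r(k)=\sum_{j<k}v_2(j)$. Since $W$ fixes every vector of $\{0\}\times\mathcal N(A')$, we have $\mathbf z(k)=u(k)+(0,r(k))$, where

$$u(k)=W^k\mathbf z(0)+\sum_{j<k}W^{k-1-j}e(j)\in S. \tag{12}$$

Let $a_j$ be the norm of $W^j$ on $S$. Since $\rho<1$, Gelfand's formula gives $K=\sum_{j\ge0} a_j<\infty$.

The mean $\mathbf E\mathbf z(k)=W^k\mathbf z(0)$ tends to zero. By independence,

$$\mathbf E[u(k)u(k)']=(W^k\mathbf z(0))(W^k\mathbf z(0))'+\sum_{j<k}\mathbf E\big[(W^je(0))(W^je(0))'\big].$$

This converges, because the $j$th summand has norm at most $a_j^2\,\mathbf E\|e(0)\|^2$. The first block of $u$ is $\tilde x$, which proves (a).

If $v_2(0)=0$ almost surely, the second block of $u$ is $\tilde\nu$. Otherwise, the orthogonality of $\mathcal R(A)$ and $\mathcal N(A')$ gives

$$\mathbf E\|\tilde\nu(k)\|^2\ge\mathbf E\|r(k)\|^2=k\,\mathbf E\|v_2(0)\|^2\to\infty.$$

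This proves (b).

By (12), $\sum_{k<N}u(k)$ is a fixed vector of norm at most $K\|\mathbf z(0)\|$ plus $N-1$ independent zero mean vectors, the $j$th of norm at most $K\|e(j)\|$. Hence

$$\mathbf E\|X_N-x^*\|^2\le K^2\left(\frac{\|\mathbf z(0)\|^2}{N^2}+\frac{\mathbf E\|e(0)\|^2}{N}\right),$$

which is (c). □

## 4. EXAMPLES

Take $A=\operatorname{diag}(1,0)$, $b=0$, $x(0)=(0,1)'$ and $\nu(0)=0$. System (4) gives $x(t)=e^{-2t}x(0)$ and $\nu(t)=0$, so the lower bound in Theorem 1 is attained. With the admissible step size $\gamma=0.9$, algorithm (9) gives $x(k)=(-0.8)^kx(0)$ and $\nu(k)=0$. The rate is $|1-2\gamma|=0.8$, whereas the originally printed formula gives $0.1$.

Next, let $A$ be the $2\times2$ matrix of ones and let $v(k)=(g_k,g_k)'$, with i.i.d. standard Gaussian $g_k$. Then $v(k)\in\mathcal R(A)$, so by Theorem 5(b) the dual second moment converges although $A$ is singular. The original claim of divergence for singular square $A$ thus needs a condition on the noise. It holds, for instance, when $v(k)$ has a positive definite covariance.

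## 5. CONCLUSIONS

In this paper, we have proved the convergence theorem of Wang and Elia for every consistent linear system from a single energy identity. Consistency keeps the velocity in a subspace on which the flow strictly contracts over unit time. Integrating the velocity then yields the limit, its dependence on the initial state and the exponential bound. Under the original step size bound, the same subspace gives the exact discrete rate. It also separates the response to i.i.d. zero mean noise of finite variance into a stable part and a random walk that never reaches the primal variable.
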